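\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mp}{M_{\mathrm{post}}}
\newcommand{\Vp}{V_{\mathrm{post}}}

\title{Two Exponential Moments Suffice\\to Read the Background Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-sectional data record which items (e.g., mutations) a sample has accumulated, but not how long the accumulation took. Gotovos, Burkholz, Quackenbush, and Jegelka proved that many independent items reveal this time: its posterior mean approaches the true value, and its posterior variance vanishes. We give a short proof of their theorem. A single inequality, obtained from one integration by parts, bounds the mean and the variance together, and Chebyshev's inequality does the rest. The argument needs no special functions or asymptotic series. It yields the original constants, and shows that both remainder terms can be dropped.
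\end{abstract}

\section{Introduction}
Continuous-time Markov chains on sets of items are a standard model for the accumulation of genetic alterations in tumors \citep{schill20}. They are usually fitted to samples of unknown age, which can leave the order of events undetermined. \citet{gotovos21} showed that additional independent items supply the missing information by acting as a ``background clock''. Their main theorem bounds the mean and variance of the observation time, given the state of $m$ such items.

Their proof, the only one of this theorem that we know, computes both quantities exactly. It transforms the posterior into a beta distribution, and writes the mean and variance in terms of the digamma and trigamma functions. Most of the work then goes into estimating these formulas, by asymptotic series for the two functions, Hoeffding's inequality, and two rounds of Taylor expansion of logarithms. Posterior moments can also be approached through quantitative normal approximation \citep{fischer22,kasprzak22}, at the price of heavier tools and regularity conditions that have to be checked.

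In this paper, we avoid computing the mean and variance at all. If $w$ is the rate of each item and $T$ is the observation time, then the posterior expectations of $e^{wT}$ and $e^{-wT}$ are simple fractions. These two numbers bound the mean squared distance of $T$ from any chosen point. One choice of point gives the bound on the mean, and another gives the bound on the variance.

The individual tools are classical. Integration by parts is a standard way to obtain expectations under conjugate distributions \citep{diaconis79}, and is the basis of Stein's method \citep{stein86}. Our two fractions are the familiar moments of order $\pm1$ of a beta variable. The scalar inequality \eqref{eq:cosh} below is equivalent to the fact that the logarithmic mean is at least the geometric mean \citep{carlson72}. The variance estimate on its own could also be deduced from an inequality of \citet{cacoullos82}, which \citet{daly19} apply to beta posteriors. Our contribution is the short route to the whole theorem, and the proof relies on none of these references.

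\section{Problem setup}
We consider the chain with parameter matrix $\bm{\Theta}_+=\theta_+\bm{I}_m$ in the notation of \citet{gotovos21}. It starts from the empty set, and each of $m$ items is added, independently and permanently, after an exponential time of rate $w:=e^{\theta_+}$. We observe the set $S_+$ of items present at time $t^*>0$, and write $k:=|S_+|$. The number $m-k$ of absent items is therefore binomial with parameters $m$ and $q:=e^{-wt^*}$.

The prior density of the observation time is $e^{-t}$. With the abbreviations
\[
n:=m+\frac1w,\qquad \ell:=n-k-1,
\]
Bayes' rule gives the posterior density
\begin{equation}\label{eq:post}
p(t\mid S_+)\;\propto\; e^{-t}\,e^{-(m-k)wt}\,(1-e^{-wt})^k
\;=\;e^{-(\ell+1)wt}\,(1-e^{-wt})^k,\qquad t>0.
\end{equation}
We let $T$ have this density, and denote its mean and variance by $\Mp$ and $\Vp$. Throughout, $\E$ is the expectation over $T$ for a fixed observation, while probability statements concern the draw of $S_+$ at time $t^*$.

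\section{Reading the clock from two moments}
Adding the power series of $e^z$ and $e^{-z}$ cancels the odd terms and leaves nonnegative ones, so
\begin{equation}\label{eq:cosh}
z^2\le e^z+e^{-z}-2\qquad\text{for all }z\in\mathbb{R}.
\end{equation}
This is nearly an equality for small $z$, so it should lose little when applied to a concentrated distribution. We first check this in a case where everything is explicit.

\subsection{Warmup example}
If $S_+=\emptyset$, the posterior is exponential with rate $\lambda=1+wm$, and $\E[e^{\pm wT}]=\lambda/(\lambda\mp w)$. Taking $z=wT$ in \eqref{eq:cosh} gives
\[
\E[T^2]\le\frac{1}{w^2}\left(\frac{\lambda}{\lambda-w}+\frac{\lambda}{\lambda+w}-2\right)=\frac{2}{\lambda^2-w^2},
\]
while the exact value is $2/\lambda^2$.

\subsection{General observations}
For a general observation the two exponential moments are just as simple, namely $n/\ell$ and $(\ell+1)/(n+1)$, provided that $\ell>0$. The posterior need no longer sit near zero, so we take $z=w(T-s)$ for a suitable center $s$. This leads to the theorem of \citet[Theorem~1]{gotovos21}, in a slightly stronger form.

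\begin{theorem}\label{thm:main}
Fix $w,t^*>0$ and $\delta\in(0,1)$, and set $C_1:=e^{wt^*}/w$ and $C_2:=(2e^{wt^*}-1)/w^2$. There is an $m_0=m_0(w,t^*,\delta)$ such that, for every $m\ge m_0$, with probability at least $1-\delta$,
\[
|\Mp-t^*|\le C_1\sqrt{\frac{\log m}{m}}
\qquad\text{and}\qquad
\Vp\le\frac{C_2}{m}.
\]
\end{theorem}

The complete proof is in Appendix~\ref{ap:main}. The constants $C_1$ and $C_2$ are those of the original proof. The original statement allows additional terms $\mathcal{O}(\log m/m)$ and $\mathcal{O}(1/m^2)$ in the two bounds, so it follows from the one above.

\subsection{Discussion}
The proof shows somewhat more. For fixed $\delta$, the error of the mean is $\mathcal{O}(m^{-1/2})$, and $C_2$ may be replaced by any constant larger than $e^{wt^*}/w^2$. Since the two bounds in Theorem~\ref{thm:main} do not involve $\delta$, their probability tends to one for every $t^*>0$. By dominated convergence, the theorem thus also holds when $t^*$ is drawn from the prior, with $m_0$ depending only on $w$ and $\delta$.

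Readers comparing formulas will notice a shift by one. By \eqref{eq:post}, the law of $e^{-wT}$ is $\mathrm{Beta}(\ell+1,k+1)$. Lemma~1 in the arXiv version of \citet{gotovos21} has first parameter $\ell+2$, because the Jacobian of the substitution is left out. This does not affect the validity of their theorem.

\citet{gotovos21} also observed numerically that the clock still works when the items have different rates. In Appendix~\ref{ap:rates}, which is not needed for Theorem~\ref{thm:main}, we prove this by a similar integration by parts.

\section{Conclusion}
The background clock theorem follows from two exponential moments of the posterior and the variance of a binomial count. Bounding the mean squared error directly removes the need for exact formulas, and with it the expansions that made up most of the original proof.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}
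We first bound the mean squared distance of $T$ from an arbitrary center, for a fixed observation.

\begin{lemma}\label{lem:mse}
Suppose that $\ell>0$. For any $s\in\mathbb{R}$, if we write $x:=ne^{-ws}$, then
\[
w^2\left(\Vp+(\Mp-s)^2\right)\le\frac1x+\frac{(x-\ell)^2}{x\ell}.
\]
\end{lemma}

\begin{proof}
For $a>0$, let $I(a):=\int_0^\infty e^{-awt}(1-e^{-wt})^k\,dt$. The function $e^{-awt}(1-e^{-wt})^{k+1}$ vanishes at $0$ and at $\infty$, so its derivative
\[
w\left((a+k+1)e^{-wt}-a\right)e^{-awt}(1-e^{-wt})^k
\]
integrates to zero. That is, $(a+k+1)\,I(a+1)=a\,I(a)$. By \eqref{eq:post}, the cases $a=\ell$ and $a=\ell+1$ give
\begin{equation}\label{eq:mom}
\E[e^{wT}]=\frac{I(\ell)}{I(\ell+1)}=\frac n\ell,
\qquad
\E[e^{-wT}]=\frac{I(\ell+2)}{I(\ell+1)}=\frac{\ell+1}{n+1}\le\frac{\ell+1}{n}.
\end{equation}
The left side of the claim equals $w^2\,\E[(T-s)^2]$, and
\begin{align*}
w^2\,\E[(T-s)^2]
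&\le \E[e^{w(T-s)}]+\E[e^{-w(T-s)}]-2 && \text{(by \eqref{eq:cosh})}\\
&\le \frac x\ell+\frac{\ell+1}{x}-2=\frac1x+\frac{(x-\ell)^2}{x\ell}. && \text{(by \eqref{eq:mom})}\qedhere
\end{align*}
\end{proof}

It remains to observe that the value of $x$ at $s=t^*$ is typically close to $\ell$.

\begin{restated}[restated]
Fix $w,t^*>0$ and $\delta\in(0,1)$. For every sufficiently large $m$, with probability at least $1-\delta$, we have $|\Mp-t^*|\le C_1\sqrt{(\log m)/m}$ and $\Vp\le C_2/m$.
\end{restated}

\begin{proof}
The count $m-k$ has mean $qm$ and variance at most $m$, and
\[
\ell-nq=(m-k-qm)+(1-q)/w-1.
\]
By Chebyshev's inequality, with probability at least $1-\delta$,
\[
|\ell-nq|\le d:=\sqrt{m/\delta}+1/w+1.
\]
Take $m$ large enough that $qm>d$. Since $nq\ge qm$, on this event we have $\ell\ge qm-d>0$. We apply Lemma~\ref{lem:mse} with $s=t^*$, and then with $s=w^{-1}\log(n/\ell)$:
\begin{align*}
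w^2(\Mp-t^*)^2&\le\frac1{qm}+\frac{d^2}{qm\,(qm-d)}, && (x=nq)\\
w^2\,\Vp&\le\frac1{qm-d}. && (x=\ell)
\end{align*}
The right sides are deterministic, and $d=\mathcal{O}(\sqrt m)$. The first is therefore $\mathcal{O}(1/m)$, and is eventually below $w^2C_1^2(\log m)/m$. The second is asymptotic to $1/(qm)$, and since $q<1$ it is eventually below $(2-q)/(qm)=w^2C_2/m$.
\end{proof}

\subsection*{Remark on the confidence level}
The original theorem is stated for fixed $\delta$, but its proof works on an event of probability at least $1-2/m^2$. This too follows from \eqref{eq:mom}. Applying $z\le e^z-1$ to $z=\pm w(T-t^*)$ shows that, whenever $|\ell-nq|\le d<qm$,
\[
w\,|\Mp-t^*|\le\max\left\{\frac{nq-\ell}{\ell},\ \frac{\ell+1-nq}{nq}\right\}\le\frac{d+1}{qm-d}.
\]
The inequality $\mathbb{P}(|m-k-qm|>u)\le2e^{-2u^2/m}$ of \citet{hoeffding63} lets us take $d=\sqrt{m\log m}+1/w+1$ with probability at least $1-2/m^2$. We then get $|\Mp-t^*|\le C_1\sqrt{(\log m)/m}+\mathcal{O}(\log m/m)$. The variance bound follows as before, since $d=o(m)$.

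\section{Items with different rates}\label{ap:rates}
We now keep the items independent, but let item $i$ have its own rate $w_i$. The exponential moments are no longer simple fractions, so we apply integration by parts to the squared distance itself.

\begin{proposition}\label{prop:rates}
Fix $0<a\le b$, $t^*>0$, and $\delta\in(0,1)$. There is an $m_0$ such that, for every $m\ge m_0$ and all rates $w_1,\dots,w_m\in[a,b]$, with probability at least $1-\delta$,
\[
|\Mp-t^*|\le\sqrt{\frac{\log m}{m}}
\qquad\text{and}\qquad
\Vp\le\frac{4t^*e^{bt^*}}{am}.
\]
\end{proposition}

\begin{proof}
The posterior density is $f(t)\propto e^{-\Lambda t}\prod_{i\in S_+}(1-e^{-w_it})$, where $\Lambda:=1+\sum_{i\notin S_+}w_i$. Define
\[
g(t):=2+\frac{tf'(t)}{f(t)}=2-\Lambda t+\sum_{i\in S_+}\frac{w_it}{e^{w_it}-1}.
\]
For $s>0$, the function $t(t-s)f(t)$ vanishes at $0$ and at $\infty$, and has derivative $\bigl(s+(t-s)g(t)\bigr)f(t)$. Hence $\E[(T-s)g(T)]=-s$. Because $z/(e^z-1)$ is decreasing for $z>0$, we also have $(t-s)g(t)\le(t-s)g(s)-\Lambda(t-s)^2$. Together these give
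\[
\Lambda\left(\Vp+(\Mp-s)^2\right)\le s+(\Mp-s)\,g(s).
\]
Taking $s=\Mp$, and then taking $s=t^*$ and solving the quadratic inequality, we obtain
\begin{equation}\label{eq:rates}
\Vp\le\frac{\Mp}{\Lambda},
\qquad
|\Mp-t^*|\le\frac{|g(t^*)|}{\Lambda}+\sqrt{\frac{t^*}{\Lambda}}.
\end{equation}

Over the draw of $S_+$, the variable $\Lambda$ has mean at least $ae^{-bt^*}m$ and variance at most $b^2m$. The variable
\[
g(t^*)=2-t^*+\sum_{i=1}^m w_it^*\left(\frac{\mathbf{1}\{i\in S_+\}}{1-e^{-w_it^*}}-1\right)
\]
has mean $2-t^*$ and variance $\sum_i(w_it^*)^2/(e^{w_it^*}-1)$, which is at most $m$ by \eqref{eq:cosh}. For large $m$, Chebyshev's inequality thus shows that $\Lambda\ge ae^{-bt^*}m/2$ and $|g(t^*)|\le2+t^*+\sqrt{2m/\delta}$ both hold with probability at least $1-\delta$. On this event, \eqref{eq:rates} gives $|\Mp-t^*|=\mathcal{O}(m^{-1/2})$, uniformly in the rates. For large $m$ this implies the first claim, as well as $\Mp\le2t^*$. The second claim then follows from $\Vp\le2t^*/\Lambda$.
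\end{proof}

\end{document}
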